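# Doubly Protected Estimators with Minimax Bias and Highest Breakdown Point for Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a response is missing at random, a doubly protected estimator of its distribution is consistent if either a propensity score model or a regression model is correct. We determine exactly how resistant such an estimator can be when a fraction $\varepsilon$ of the records is arbitrary, including their covariates and missingness indicators. We describe an explicit convex set of distributions and construct one estimator that approaches this set, for every $\varepsilon$ and every law in the union of the two models. The convergence is uniform over the outliers, and the exponent in its rate does not depend on the dimension. Conversely, if one irrelevant covariate may be appended, outliers can drive any estimator that is consistent under the logistic model to any point of the set. Our estimator therefore has minimax bias for the quantiles and for all other suitably continuous functionals at once. We also find the highest attainable breakdown point. For logistic models with moderate odds, it is a closed-form function of the response rate and of the Hellinger affinity between respondents and nonrespondents.

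## 1. Introduction

Suppose that a response $Y$ is observed only when an indicator $A$ equals one, that a covariate vector $X\in\mathbb R^d$ is always observed, and that $A$ and $Y$ are independent given $X$ (missing at random, MAR). Inverse probability weighting recovers the distribution $F_0$ of $Y$ from a model for the propensity score. Outcome regression recovers it from a model for $Y$ given $X$. Augmented inverse probability weighted (AIPW) estimators combine the two and need only one model to be correct [17, 18]. They give no protection against outliers, since one respondent with a small propensity score can carry most of the weight.

Several authors have sought both kinds of protection. Sued and Yohai [19] gave a regression estimator of $F_0$ and bounded its breakdown point from below, keeping the indicators fixed. They reported finding no way to robustify methods based on the propensity score. Molina, Sued, Valdora and Yohai [15] inserted MM-estimators of regression into an AIPW estimator of $F_0$ and proved that its quantiles are doubly protected. They assessed robustness by simulation and left resistance to outliers in $A$ as an open problem.

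Cantoni and de Luna [5] obtained doubly protected estimators whose influence function is bounded in the response. Harada and Fujisawa [9] treated outlying responses in causal inference. Bianco et al. [1] studied doubly protected M-functionals, setting aside atypical covariates in the propensity model. Čížek and Čížková [6] showed how fitted nuisance functions amplify contamination in partially linear models. Clipped AIPW estimators have been analysed under weak overlap [7] and under misspecification of both models [20].

For complete data the benchmarks of robustness are exact. The median has minimax bias in the symmetric unimodal location model [13], and MM-estimators combine the highest breakdown point with high efficiency [22]. To our knowledge, the corresponding benchmarks for doubly protected estimators have not been determined.

In this work we determine them, and we attain them with a single estimator $\widehat F$. It is a genuine distribution function, unlike the estimator in [15]. It does not use the contamination level, a lower bound on the propensity score, or knowledge of which model holds. Its main ingredient is a rule that clips the *product* of the excess weight and the predicted value.

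The iteration defining $\widehat F$ is the boosting argument behind multicalibration and outcome indistinguishability [12, 8], and its updates resemble those of targeted maximum likelihood [21]. Kim et al. [14] connected multicalibration with propensity weighting on uncontaminated data. Related arguments give optimal constants in density estimation [4] and in classification with adversarial noise [2]. Deriving lower bounds on bias from consistency is classical [10]. What is new here is the clipping rule, the exact limit set, and the resulting optimality theorems.

Section 2 describes the models and the effect of outliers. Section 3 constructs the estimator, Section 4 states its properties, and Section 5 works out examples. All proofs are collected in the Appendix.

## 2. Missing responses and outliers

### 2.1 The working models

Let $P$ be the law of a record $(X,A,AY)$. Write $\pi(x)=\mathbb P(A=1\mid X=x)$, and let $K_x$ be the law of $Y$ given $X=x$, so that $F_0=\mathbb E K_X$. We identify distribution functions with measures and put $\|F-F'\|=\sup_y|F(y)-F'(y)|$. The $p$-quantile is $T_p(F)=\inf\{y:F(y)\ge p\}$. Inside expectations we often omit the argument $X$. The letter $C$ denotes absolute constants.

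We use three assumptions.

* **A1:** $\pi(X)>0$ a.s.
* **A2:** $\pi(x)=\phi(\gamma^tx)$ for some $\gamma\in\mathbb R^d$ and some nondecreasing $\phi:\mathbb R\to[0,1]$.
* **A3:** $K_x=G_{\beta^tx}$ for some $\beta\in\mathbb R^d$ and some distribution functions $(G_v)_{v\in\mathbb R}$ such that $G_v(y)$ is nonincreasing in $v$.

Let $\mathcal M_d$ be the set of MAR laws that satisfy A1 and at least one of A2 and A3. The objects $\gamma,\phi,\beta,G$ and the law of $X$ are unknown.

A2 includes the *logistic laws*, for which $\pi(x)=\operatorname{expit}(\gamma_0+\gamma^tx)$. A3 includes the model $Y=\beta^tX+u$ of [15], with $u$ independent of $(X,A)$ and of arbitrary distribution.

### 2.2 The effect of outliers

In the gross error model the records have law
$$Q=(1-\varepsilon)P+\varepsilon H,\tag{1}$$
where $H$ is any law of records. Throughout, $a=\varepsilon/(1-\varepsilon)$.

Every law of records with a positive propensity score comes from exactly one MAR law. We call the distribution of $Y$ under that MAR law its *response distribution*.

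Suppose that $t(x)$ false respondents are added per genuine individual with covariates $x$. The stratum grows by the factor $1+t$, and a share $\pi/(\pi+t)$ of its respondents is genuine. In the response distribution, $K_x$ then receives the weight
$$\rho_t=\frac{\pi(1+t)}{\pi+t}=\pi+\frac{\pi(1-\pi)}{\pi+t}.$$
This function is convex and nonincreasing in $t$, and $\max(\pi,1-t/\pi)\le\rho_t\le1$. Define
$$\mathcal F_\varepsilon(P)=\Big\{F:\ F\ge(1-\varepsilon)\,\mathbb E(\rho_tK_X)\ \text{ for some } t(\cdot)\ge0\text{ with }\mathbb E\,t\le a\Big\}.\tag{2}$$
Here $F$ ranges over probability distributions, and the inequality is between measures.

The set $\mathcal F_\varepsilon(P)$ is convex because $\rho_t$ is convex in $t$. It equals $\{F_0\}$ when $\varepsilon=0$. When $\pi\equiv1$, it is Huber's neighbourhood of $F_0$.

Its envelopes are explicit. Let $m$ take values in $[0,1]$, with $m\pi(1-\pi)$ not a.s. zero. The minimum of $\mathbb E(m\rho_t)$ subject to $\mathbb E\,t\le a$ is attained at
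$$t=\big(c\sqrt{m\pi(1-\pi)}-\pi\big)_+,\qquad\text{with $c$ chosen so that }\mathbb E\,t=a>0,\tag{3}$$
because this $t$ minimizes $m\rho_t+t/c^2$ at every $x$. Taking $m(x)=K_x(y)$ or $m(x)=1-K_x(y)$ gives the extreme values of $F(y)$ over (2).

### 2.3 Maximum bias

Let $\check T_N$ estimate $T(F_0)$ from $N$ records. Its maximum asymptotic bias is
$$\mathrm{MB}(\check T,P,\varepsilon)=\inf\big\{b:\ Q^N(|\check T_N-T(F_0)|>b)\to0\ \text{ for every $Q$ of the form (1)}\big\}.$$
Its breakdown point is the supremum of the $\varepsilon$ for which this quantity is finite.

We call $\check T$ *logistic-consistent* if it converges in probability to $T(F)$ under every logistic law whose response distribution $F$ is a continuity point of $T$ for $\|\cdot\|$. This is weaker than double protection.

For a real function $W=W(X)$, let $P^W$ be the law obtained by appending $W$ to the covariates. The new covariate is irrelevant: it changes neither $\pi(X)$, $K_X$, $F_0$ nor the set (2). If $P\in\mathcal M_d$, then $P^W\in\mathcal M_{d+1}$.

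## 3. Estimating the distribution of $Y$

A contaminated law need not satisfy either working model, and in general its response distribution cannot be estimated uniformly [16]. We aim only to come close to *some* element of (2).

### 3.1 Clipped doubly protected estimators

Let $\psi$ take values in $[0,1]$, and put $m(x)=\int\psi\,dK_x$. An AIPW estimator of $\int\psi\,dF_0$ averages
$$h(X)+A\,w(X)\{\psi(Y)-h(X)\},$$
where $w\ge1$ is a weight and $h\in[0,1]$ is a prediction. The conditional mean of this expression is $h+\pi w(m-h)$.

An outlier can contribute as little as $-(w-1)h$. We therefore impose $(w-1)h\le\lambda$ for some $\lambda>0$. Where this constraint is active, direct expansion gives, for every $t\ge0$,
$$h+\pi w(m-h)=m\rho_t+\lambda t+\Big(w-\frac{1+t}{\pi+t}\Big)\big\{\pi m-h(\pi+t)\big\}.\tag{4}$$
If $1<w\le1/\pi$, some $t\ge0$ makes the first factor vanish. If $0<h\le m$, some $t\ge0$ makes the second factor vanish. Thus clipping a correct weight, or a correct prediction, leaves a conditional mean of the form $m\rho_t+\lambda t$. This is the Lagrangian of the problem solved in (3).

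### 3.2 The estimator

Given $N\ge2$ records, set
$$\delta_N=\Big(\frac{d\log^2N}{N}\Big)^{1/4}+\Big(\frac{\log^2N}{N}\Big)^{1/5},\qquad k=\lceil1/\delta_N\rceil,\qquad\mathbb G=\{0,1/k,\dots,1\}.$$
Let $y_1<\dots<y_J$ be the distinct empirical quantiles of the observed responses at levels $1/k,\dots,1$. If there are no respondents, take $J=1$ and $y_1=0$. Put $j_i=0$ if $A_i=0$, and $j_i=\min\{j:Y_i\le y_j\}$ otherwise.

A *table* $q$ assigns to each $x$ a strictly positive probability vector $q(\cdot\mid x)$ on $\{0,\dots,J\}$. Write $\pi_q(x)=1-q(0\mid x)$. The associated imputation estimator $F_q$ is the distribution on $\{y_1,\dots,y_J\}$ with
$$F_q(\{y_j\})=\frac1N\sum_{i=1}^N\frac{q(j\mid X_i)}{\pi_q(X_i)}.$$

A *score* is a function $s(x)=\chi(\beta^tx)$, where $\beta\in\mathbb R^d$ and $\chi:\mathbb R\to\mathbb G$ is constant on each of at most $k+1$ intervals partitioning $\mathbb R$.

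A *test* consists of a type (P or R), a score $s$, a vector $\theta\in\mathbb G^J$, and multiples $\lambda,\kappa$ of $1/k$ with $0<\lambda\le\kappa$ and $1\le\kappa\le k$. Given a table, put
$$m_q(x)=\sum_{j\ge1}\theta_j\,q(j\mid x)/\pi_q(x).$$
Define $w$ and $h$ as follows, where division of a positive number by zero gives $\infty$.

* **Type P** ($s$ is a candidate propensity score):
$$h=m_q,\qquad w=\min\{1/s,\ 1+\lambda/h,\ \kappa\}.$$
* **Type R** ($s$ is a candidate regression function):
$$w=1/\pi_q,\quad h=\min\{s,\ \lambda/(w-1)\}\qquad\text{where }\pi_q\ge1/\kappa,$$
and $w=\kappa$, $h=0$ elsewhere.

Let $f(x,0)=h(x)$ and $f(x,j)=h(x)+w(x)\{\theta_j-h(x)\}$ for $j\ge1$. The test *rejects* $q$ if its AIPW estimate exceeds the imputation estimate by more than $\kappa/k$:
$$\frac1N\sum_{i=1}^N\{f(X_i,j_i)-m_q(X_i)\}>\frac\kappa k.\tag{5}$$

Start from the uniform table. While some test rejects, replace $q$ by the table proportional to
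$$q(j\mid x)\exp\{f(x,j)/(\kappa k)\}.\tag{6}$$
Only the values of the scores at the sample points matter, so the search is finite. We take the first rejecting test in a fixed order. By Lemma 1, the procedure stops after at most $2k^2\log(k+1)$ updates. **Our estimator is $\widehat F=F_q$ for the final table $q$.**

## 4. Consistency and maximum bias

Let a *clean sample* be $n$ independent records with law $P$. We allow an adversary who has seen it to delete $n_-$ records and add $n_+$ arbitrary ones. The resulting sample has size $N=n-n_-+n_+$.

**Theorem 1.** *Let $P\in\mathcal M_d$, $n\ge1$ and $N\ge2$. With probability at least $1-N^{-2}$, the following holds for all modified samples of size $N$, all $\varepsilon\in[0,1)$ and all $\kappa\ge1$:*
$$\inf_{F\in\mathcal F_\varepsilon(P)}\|\widehat F-F\|\le\mathbb P\{\pi(X)<1/\kappa\}+C\kappa(\delta_N+\xi),\qquad\xi=\frac{n_-+|n_+-an|}{n}.\tag{7}$$
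*In particular, under independent sampling from (1), the left side tends to zero a.s.*

If records are only added, the choice $\varepsilon=n_+/N$ gives $\xi=0$. The case $\varepsilon=0$ shows that $\widehat F$ is doubly protected, with no condition on moments, supports or continuity. The dimension may grow as $d=o(N/\log^2N)$, provided that the laws of $1/\pi(X)$ remain tight.

The next theorem shows that no element of the set (2) can be dispensed with. Call $T$ *uniformly continuous at* $\mathcal F_\varepsilon(P)$ if
$$\sup\{|T(F')-T(F)|:\ F\in\mathcal F_\varepsilon(P),\ \|F'-F\|\le\zeta\}\to0\quad\text{as }\zeta\to0.$$

**Theorem 2.** *Let $P\in\mathcal M_d$, with $\pi(X)<1$ a.s., and let $0<\varepsilon<1$.*

*(i) For every $F\in\mathcal F_\varepsilon(P)$ there are $W$ and $H$ such that $(1-\varepsilon)P^W+\varepsilon H$ is a logistic law with response distribution $F$.*

*(ii) For every functional $T$ that is uniformly continuous at $\mathcal F_\varepsilon(P)$,*
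$$\sup_W\mathrm{MB}\big(T(\widehat F),P^W,\varepsilon\big)=\sup_{F\in\mathcal F_\varepsilon(P)}|T(F)-T(F_0)|=\min_{\check T}\ \sup_W\mathrm{MB}(\check T,P^W,\varepsilon),\tag{8}$$
*where the minimum is over all logistic-consistent estimators.*

The same $\widehat F$ attains (8) for every $P$, $\varepsilon$ and $T$. The supremum over $W$ is part of the statement: (8) is the best guarantee that is unaffected by an irrelevant covariate. We do not claim that it is optimal for every $T$ when the list of covariates is frozen. For the bias in $\|\cdot\|$ and for the breakdown point, however, no extra covariate is needed under A2, as we now show.

### 4.1 The highest breakdown point

Let $t^*$ and $c=c(\varepsilon)$ be given by (3) with $m\equiv1$. Put
$$D(\varepsilon)=1-(1-\varepsilon)\mathbb E\rho_{t^*},\qquad r=\mathbb E\pi,\qquad B=\mathbb E\sqrt{\pi(1-\pi)}.$$
The number $D(\varepsilon)$ is the largest share of the response distribution that the outliers can control. The ratio $B/\sqrt{r(1-r)}$ is the Hellinger affinity between the laws of $X$ given $A=1$ and given $A=0$. We will refer to the condition
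$$\pi(X)/\{1-\pi(X)\}\le c(\varepsilon)^2\quad\text{a.s.}\tag{9}$$

**Theorem 3.** *Let $P\in\mathcal M_d$, with $\pi(X)<1$ a.s. The function $D$ increases continuously and strictly from $0$ to $1$. For $0<p<1$, put $\varepsilon_p=D^{-1}(\min\{p,1-p\})$.*

*(i) Under every law (1), $\limsup\|\widehat F-F_0\|\le D(\varepsilon)$ a.s. The maximum bias of $T_p(\widehat F)$ is finite for $\varepsilon<\varepsilon_p$. If the support of $F_0$ is an interval, (8) applies to $T_p$ for all such $\varepsilon>0$.*

*(ii) Suppose that $P$ satisfies A2, and consider estimators that use the given covariates and are consistent under A1 and A2 whenever the response distribution is strictly increasing. No such estimator of $F_0$ has maximum bias in $\|\cdot\|$ below $D(\varepsilon)$. No such estimator of $T_p(F_0)$ has a breakdown point above $\varepsilon_p$.*

*(iii) If $P$ is logistic, the conclusions of (ii) hold for estimators that are consistent only under logistic laws, provided that (9) holds at $\varepsilon$ and at $\varepsilon_p$, respectively.*

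*(iv) For the median,*
$$\varepsilon_{1/2}\ \ge\ 1-\frac{2}{1+r+\sqrt{(3r-1)^2+8B^2}},\tag{10}$$
*with equality if (9) holds at $\varepsilon_{1/2}$.*

Part (iii) holds because, under (9), the least favourable outliers turn a logistic law with slope $\gamma$ into a logistic law with slope $\gamma/2$. No check of the propensity model can detect them.

### 4.2 Replaced records

For quantiles, the same estimator is also exactly optimal when the adversary chooses which records to replace. Let $S$ be $(-\infty,y]$ or $(y,\infty)$, and put $m(x)=K_x(S)$. Define
$$\ell_S(\varepsilon)=\inf\Big\{\mathbb E\{(1-z)m\rho_t\}:\ \mathbb E(z\pi m)\le\varepsilon,\ \ \mathbb E\{(1-z)t\}\le\varepsilon\Big\},\tag{11}$$
where $z(x)\in[0,1]$ and $t(x)\ge0$. Here $z(x)$ is the share of stratum $x$ from which all responses in $S$ are removed.

**Theorem 4.** *Let $P\in\mathcal M_d$. The function $\ell_S$ is continuous on $(0,\infty)$.*

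*(i) For $n\ge2$, with probability at least $1-n^{-2}$, we have $\widehat F(S)\ge\ell_S(\varepsilon+C\delta_n)$ for all $S$, all $\varepsilon$, and all replacements of at most $\varepsilon n$ clean records.*

*(ii) Suppose that $\pi(X)<1$ a.s., and fix $S$ and $\varepsilon,\eta>0$. There is a covariate $W$, depending on $X$ and an independent uniform variable, with the following property. Some logistic law within total variation distance $\varepsilon$ of $P^W$ has a response distribution that gives $S$ mass at most $\ell_S(\varepsilon)+\eta$.*

**Remark 1 (efficiency).** We do not claim that the rate $\delta_N$ is optimal. First-order efficiency on clean data can be recovered by cross-checking, as in [11].

Let $\check F$ be any estimator whose values are distribution functions. Put $\widetilde F=\check F$ if $\|\check F-\widehat F\|\le1/\log N$, and $\widetilde F=\widehat F$ otherwise. Since $\|\widetilde F-\widehat F\|\le1/\log N$ always, Theorems 2 and 3 hold for $\widetilde F$.

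Now suppose that the data are clean, that $\mathbb E\pi^{-b}<\infty$ for some $b>0$, and that $\|\check F-F_0\|=o_P(1/\log N)$. Taking $\kappa=\delta_N^{-1/2}$ in (7) shows that $\mathbb P(\widetilde F=\check F)\to1$. Hence $\widetilde F$ inherits the limit distribution of $\check F$, and is efficient whenever $\check F$ is. A signed AIPW estimator may be used after taking its running maximum and truncating to $[0,1]$, which leaves its quantiles unchanged.

**Remark 2 (computation).** The search in (5) is exponential in $d$ and $k$, and we have not studied it numerically. If only quantiles are wanted, $\theta$ may be restricted to indicators of half-lines. The proof of Theorem 1 then bounds each value $\widehat F(y)$ separately, which is all that quantiles require.

For a fixed ordering of the $\beta^tX_i$, each term in (5) depends on a single value $s(X_i)$. The best $\chi$ can therefore be found by dynamic programming, and the restricted procedure takes polynomially many operations in $N$ for fixed $d$.

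## 5. Examples

As a reference, consider the AIPW median computed with the *true* $\pi$ and $K_x$. Respondents placed at $x$ with a very negative response give that response the mass $\varepsilon/\pi(x)$. This estimator therefore breaks down once $\varepsilon>\frac12\inf_x\pi(x)$.

**Two propensity levels.** Let $P$ be logistic, with $\pi(X)$ equal to $0.2$ or $0.8$ with equal probabilities. Then $r=0.5$ and $B=0.4$, and the right side of (10) is about $0.269$. At this level $c^2\approx4.71>4$, so (9) holds. The highest breakdown point for the median is thus about $0.269$. That of the reference estimator is at most $0.1$.

**The simulation design of [15].** Here $\pi(X)=\operatorname{expit}(Z)$ with $Z\sim\mathcal N(0,1.22)$, so $r=1/2$. Since
$$\sqrt{\pi(1-\pi)}=\frac1{2\cosh(Z/2)}\ge\tfrac12e^{-Z^2/8},$$
we have $B^2\ge1/5.22$. By (10), the median of $\widehat F$ has breakdown point above $0.294$. That of the reference estimator is zero.

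**Constant propensity.** Let $\pi\equiv r<1$. For added outliers, (10) is an equality and gives $r/(1+r)$, the value for the complete-case median.

For replaced records, Jensen's inequality shows that constant $z$ and $t$ solve (11) when $m\equiv1$. Hence
$$\ell_{\mathbb R}(\varepsilon)=(1-\varepsilon/r)\{1-(1-r)\varepsilon/r\},\qquad\varepsilon\le r.$$
With $\tau=1-F_0(S)$, the definition gives $\ell_{\mathbb R}(\varepsilon+\tau)-\tau\le\ell_S(\varepsilon)\le\ell_{\mathbb R}(\varepsilon)$. In the sense of Theorem 4, the optimal replacement breakdown point of the median therefore solves $\ell_{\mathbb R}(\varepsilon)=1/2$. It equals
$$\frac{r}{2-r+\sqrt{1+(1-r)^2}}.$$
This is strictly below the value $r/2$ of the complete-case median. The difference is the price of consistency under covariate-dependent missingness.

## 6. Appendix

Every test satisfies
$$0\le h\le1,\qquad1\le w\le\kappa,\qquad(w-1)h\le\lambda.\tag{12}$$
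Consequently $h+w(u-h)\in[-\lambda,\kappa]$ for all $u\in[0,1]$. The formulas for $w$ and $h$ also make sense for $\lambda>\kappa$, and then give the same functions as $\lambda=\kappa$.

Four lemmas prepare the proofs.

**Lemma 1.** *The procedure stops after at most $2k^2\log(k+1)$ updates.*

**Proof:** We have $\sum_jq(j\mid x)f(x,j)=h+\pi_qw(m_q-h)$. This equals $m_q$ for type P, and for type R where $\pi_q\ge1/\kappa$. In the remaining case it equals $\kappa\pi_qm_q\le m_q$. Since $|f|\le\kappa$, Hoeffding's lemma gives
$$\log\sum_jq(j\mid x)e^{f(x,j)/(\kappa k)}\le\frac{m_q(x)}{\kappa k}+\frac1{2k^2}.$$
By (5), each update raises $N^{-1}\sum_i\log q(j_i\mid X_i)$ by more than $1/(2k^2)$. This quantity starts at $-\log(J+1)\ge-\log(k+1)$ and is never positive. $\square$

Consider all tables that can be obtained from a uniform table with $J\le k$ by at most $2k^2\log(k+1)$ updates (6) with arbitrary tests. Let $\mathcal G$ consist of the functions
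$$\{1-Aw(X)\}h(X)/\kappa\qquad\text{and}\qquad Aw(X)\mathrm I_S(Y)/\kappa,$$
where $(w,h,\kappa)$ comes from any test applied to any such table, and $S$ is $\mathbb R$ or an open or closed lower half-line. The class $\mathcal G$ depends only on $d$ and $k$. Its members take values in $[-1,1]$.

**Lemma 2.** *Let $n\le2N$ and $\delta_N\le1$. With probability at least $1-N^{-2}$, the clean records $O_1,\dots,O_n$ satisfy*
$$\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n\{g(O_i)-\mathbb Eg\}\Big|\le CN\delta_N.$$

**Proof:** Fix $n$ points in $\mathbb R^d$. Their ordering by $\beta^tx$, ties included, is determined by the position of $\beta$ relative to $M=\binom n2$ hyperplanes. There are therefore at most $\sum_{i\le d}2^i\binom Mi\le n^{2d}$ orderings. After choosing cut positions and values, we see that scores have at most $n^{2d}(n+1)^k(k+1)^{k+1}$ restrictions to these points. The other components of a test take at most $2(k+1)^kk^4$ values.

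The update at $x$ uses only $q(\cdot\mid x)$, $s(x)$ and those other components. It does not use the numerical values of the $y_j$. A member of $\mathcal G$ is specified by $J$, by at most $1+2k^2\log(k+1)$ tests, by one of the two forms, and by $S$. Thus the number $\Gamma$ of restrictions of $\mathcal G$ to any $n$ records satisfies
$$\log(2\Gamma)\le Ck^2(d+k)\log^2N.$$

Symmetrization, the maximal inequality for a finite class, and the bounded differences inequality [3] bound the supremum by
$$2\sqrt{2n\log(2\Gamma)}+\sqrt{4n\log N}$$
with probability at least $1-N^{-2}$. Since $n\le 2N$, this is at most $CNk\sqrt{(d+k)/N}\,\log N$. Finally, we have
$$k\le2/\delta_N,\qquad\sqrt{d/N}\,\log N\le\delta_N^2,\qquad N^{-1/2}\log N\le\delta_N^{5/2},$$
and the claim follows. $\square$

Let $\Psi$ be the set of functions $\psi:\mathbb R\to[0,1]$ of the form $b_0+\sum_{l\ge1}b_l\mathrm I_{S_l}$. Here the sum is finite, the $S_l$ are open or closed lower half-lines, and $\sum_{l\ge1}|b_l|\le1$. Necessarily $b_0\in[0,1]$. For $\psi\in\Psi$, put $m(x)=\int\psi\,dK_x$ and
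$$\Phi_{\lambda,\kappa}(x)=\min\Big\{\kappa\pi m,\ \inf_{t\ge0}(m\rho_t+\lambda t)\Big\}.$$
This function lies in $[0,m]$ and is nondecreasing in $\lambda$ and $\kappa$.

**Lemma 3.** *Let $P\in\mathcal M_d$ and $\psi\in\Psi$. There are a type and a score such that, for every table and every $\theta$, $\lambda>0$ and $\kappa\ge1$,*
$$h+\pi w(m-h)\ge\Phi_{\lambda,\kappa}-\kappa/k\quad\text{a.s.}$$

**Proof:** Write $g=h+\pi w(m-h)$.

Suppose that A2 holds, and use type P. First take $s=\pi$, so that $w\le1/\pi$. There are three cases.

* If $w=1/\pi$, then $g=m$.
* If $w=1+\lambda/h$, then (4) gives $g=m\rho_t+\lambda t$ with $t=(1-\pi w)/(w-1)\ge0$.
* If $w=\kappa$, then $g=\kappa\pi m+(1-\kappa\pi)h\ge\kappa\pi m$.

In each case $g\ge\Phi_{\lambda,\kappa}$. Now replace $\pi$ by $s=\lceil k\pi\rceil/k$, which is a score by A2, and call the new weight $w'$. We have $0\le1/w'-1/w\le1/k$. Hence
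$$0\le\pi(w-w')=\pi ww'(1/w'-1/w)\le\kappa/k,$$
and $g$ changes by at most $\kappa/k$.

Suppose that A3 holds, and use type R. First take $s=m$. Again there are three cases.

* If $h=m$, then $g=m$.
* If $h=\lambda/(w-1)\le m$, then (4) gives $g=m\rho_t+\lambda t$ with $t=\pi(m-h)/h\ge0$.
* If $(w,h)=(\kappa,0)$, then $g=\kappa\pi m$.

So $g\ge\Phi_{\lambda,\kappa}$ here too. It remains to approximate $m$ by a score. The function $u(v)=\sum_{l\ge1}|b_l|G_v(S_l)$ is monotone with values in $[0,1]$, and
$$\Big|\int\psi\,dG_v-\int\psi\,dG_{v'}\Big|\le|u(v)-u(v')|.$$
The level sets of $\lceil ku\rceil$ are at most $k+1$ intervals. On each of them $\int\psi\,dG_v$ varies by at most $1/k$, and so stays within $1/k$ of one point of $\mathbb G$. This yields a score with $|s-m|\le1/k$. Using it changes $h$ by at most $1/k$, and changes $g$ by at most $|1-\pi w|/k\le\kappa/k$. $\square$

**Lemma 4.** *Let $P\in\mathcal M_d$ and $n\le2N$. With probability at least $1-N^{-2}$, for all modified samples of size $N$ and all $\psi\in\Psi$, $\lambda\ge0$ and $\kappa\ge1$,*
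$$\int\psi\,d\widehat F\ \ge\ \frac{n\,\mathbb E\Phi_{\lambda,\kappa}-\lambda n_+-\kappa n_-}{N}-C\kappa\delta_N.\tag{13}$$

**Proof:** The fraction is at most $2$, so we may assume that $\delta_N\le1$ and $\kappa\le k$. Round $\lambda$ and $\kappa$ up to positive multiples of $1/k$. This does not decrease $\Phi_{\lambda,\kappa}$, at most doubles $\kappa$, and costs at most $(n_++n_-)/(kN)\le3/k$. We work on the event of Lemma 2.

Choose $\theta_j\in\mathbb G$ within $1/k$ of $\psi(y_j)$, and take the type and score from Lemma 3. Apply this test to the final table, and set
$$\widetilde f=h(X)+Aw(X)\{\psi(Y)-h(X)\}.$$

Each open gap between consecutive $y_j$, and the gap below $y_1$, contains at most $N/k$ observed responses. For a half-line $S$, all respondents with $\mathrm I_S(Y_i)\ne\mathrm I_S(y_{j_i})$ lie in one such gap. Therefore
$$\sum_{i:A_i=1}|\psi(Y_i)-\theta_{j_i}|\le2N/k.$$
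The test does not reject the final table. Writing $\mathbb P_N$ for the average over the modified sample, we obtain
$$\int\psi\,d\widehat F\ge\mathbb P_Nm_q-\frac1k\ge\mathbb P_Nf-\frac{2\kappa}k\ge\mathbb P_N\widetilde f-\frac{4\kappa}k.$$

By (12), $-\lambda\le\widetilde f\le\kappa$ on every possible record. Hence
$$N\,\mathbb P_N\widetilde f\ge\sum_{i=1}^n\widetilde f(O_i)-\lambda n_+-\kappa n_-.$$

By Lemma 1, $\widetilde f=(1-Aw)h+Aw\psi(Y)$ is a linear combination of members of $\mathcal G$, with coefficients of total absolute value at most $3\kappa$. By MAR, its conditional mean under $P$ is $h+\pi w(m-h)$. Lemmas 2 and 3 now give
$$\sum_{i=1}^n\widetilde f(O_i)\ge n(\mathbb E\Phi_{\lambda,\kappa}-\kappa/k)-C\kappa N\delta_N.$$
Since $1/k\le\delta_N$, (13) follows. $\square$

In the next proofs we interchange an expectation with a pointwise infimum over $t$. This is justified by minimizing over increasing finite grids and applying dominated convergence.

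**Proof of Theorem 1:** We may assume that $\xi\le1/2$. Since $|N/n-1-a|\le\xi$, we then have $1-\varepsilon-\xi\le n/N\le2$. We work on the event of Lemma 4.

Fix $\psi\in\Psi$ with $\min\psi=0$. Put $m^0=m\,\mathrm I_{\{\pi\ge1/\kappa\}}$ and
$$V(v)=\inf\{\mathbb E(m^0\rho_t):\ t\ge0,\ \mathbb E\,t\le v\},\qquad v\ge0.$$
The function $V$ is convex and nonincreasing, with values in $[0,1]$. Because $\rho_t\ge1-t/\pi$, it satisfies $V(v)\ge V(0)-\kappa v$. Its right derivative at $a$ is thus $-\lambda$ for some $\lambda\in[0,\kappa]$. For every bounded $t\ge0$,
$$\mathbb E(m^0\rho_t+\lambda t)\ge V(\mathbb E\,t)+\lambda\,\mathbb E\,t\ge V(a)+\lambda a.$$

We also have $\Phi_{\lambda,\kappa}\ge\inf_t(m^0\rho_t+\lambda t)$ pointwise. Indeed, $\kappa\pi m\ge m$ where $\pi\ge1/\kappa$, and the right side is zero elsewhere. Hence $\mathbb E\Phi_{\lambda,\kappa}\ge V(a)+\lambda a$, and (13) yields
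$$\int\psi\,d\widehat F\ge\frac nN\{V(a)-\kappa\xi\}-C\kappa\delta_N\ge(1-\varepsilon)V(a)-3\kappa\xi-C\kappa\delta_N.$$

For each admissible $t$, complete $(1-\varepsilon)\mathbb E(\rho_tK_X)$ to a probability by placing the remaining mass at a zero of $\psi$. This shows that
$$\inf_{F\in\mathcal F_\varepsilon(P)}\int\psi\,dF\le(1-\varepsilon)V(a)+\mathbb P(\pi<1/\kappa).$$
With $R$ denoting the right side of (7), we have proved that
$$\inf_{F\in\mathcal F_\varepsilon(P)}\int\psi\,d(F-\widehat F)\le R\qquad\text{for all }\psi\in\Psi\text{ with }\min\psi=0.\tag{14}$$

Let $e(F)=(F(y_j),F(y_j-))_{j\le J}\in\mathbb R^{2J}$. Since $\widehat F$ is supported on the $y_j$, we have $\|F-\widehat F\|=|e(F)-e(\widehat F)|_\infty$. The set $e(\mathcal F_\varepsilon(P))$ is convex. By the separation theorem,
$$\inf_{F\in\mathcal F_\varepsilon(P)}\|F-\widehat F\|=\sup_{|b|_1\le1}\ \inf_{F\in\mathcal F_\varepsilon(P)}b^t\{e(F)-e(\widehat F)\}.$$
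Each $b$ defines a combination of indicators of half-lines whose oscillation is at most one. Subtracting its minimum gives a function covered by (14), and does not change its integral against $F-\widehat F$. This proves (7).

Under (1), condition on which records are outliers. Then $n_-=0$, and $\xi\to0$ a.s. by the law of large numbers. Apply the Borel–Cantelli lemma, and then let $\kappa\to\infty$, using A1. $\square$

**Proof of Theorem 2:** (i) Let $t$ be associated with $F$ in (2). Adding a constant to $t$ only decreases $\rho_t$, so we may assume that $\mathbb E\,t=a$. Write
$$F=(1-\varepsilon)\mathbb E(\rho_tK_X)+\nu L,$$
where $L$ is a probability and $\nu\ge\varepsilon$. Put $W=\log\{(\pi+t)/(1-\pi)\}$. Under $H$, let $X$ have density $t/a$ with respect to its clean law, let $W=W(X)$ and $A=1$, and draw $Y$ independently from $L$.

Under the mixture, $X$ has density $(1-\varepsilon)(1+t)$. The propensity score is $(\pi+t)/(1+t)=\operatorname{expit}(W)$, so the law is logistic. The conditional law of an observed response is $(\pi K_x+tL)/(\pi+t)$. The response distribution is therefore $(1-\varepsilon)\mathbb E(\rho_tK_X)$ plus a multiple of $L$. It has total mass one, so it equals $F$.

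(ii) Denote the middle term of (8) by $b^*$. Theorem 1 applied to $P^W$, together with uniform continuity, gives $\mathrm{MB}(T(\widehat F),P^W,\varepsilon)\le b^*$ for every $W$.

Each $F\in\mathcal F_\varepsilon(P)$ is a continuity point of $T$. A logistic-consistent $\check T$ thus converges to $T(F)$ under the law built in (i). It follows that $\sup_W\mathrm{MB}(\check T,P^W,\varepsilon)\ge b^*$. Finally, $T(\widehat F)$ is itself logistic-consistent, by Theorem 1 with $\varepsilon=0$. $\square$

**Proof of Theorem 3:** By (3), $\mathbb E\rho_{t^*}=\min\{\mathbb E\rho_t:\mathbb E\,t\le a\}$. This is a convex nonincreasing function of $a$, with values in $[r,1]$. It is at least $1-\mathbb P(\pi<1/\kappa)-\kappa a$ for every $\kappa$, so it tends to one as $a\to0$. The stated properties of $D$ follow.

(i) Any $F\in\mathcal F_\varepsilon(P)$ and $F_0$ both dominate a measure $(1-\varepsilon)\mathbb E(\rho_tK_X)$ of mass at least $1-D(\varepsilon)$. Thus $\|F-F_0\|\le D(\varepsilon)$, and Theorem 1 gives the first claim.

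For $\varepsilon<\varepsilon_p$, choose $D'$ strictly between $D(\varepsilon)$ and $\min(p,1-p)$. Eventually $T_p(\widehat F)$ lies in
$$I=[T_{p-D'}(F_0),\,T_{p+D'}(F_0)],$$
so its maximum bias is finite.

Now let the support of $F_0$ be an interval. Take $F\in\mathcal F_\varepsilon(P)$ and $F'$ with $\|F'-F\|\le\zeta\le D'-D(\varepsilon)$. Both $p$-quantiles lie in $[T_{p-\zeta}(F),T_{p+\zeta}(F)]$. This interval is contained in $I$, and its interior has $F$-mass at most $2\zeta$.

On the other hand, $F$ dominates the fixed measure $(1-\varepsilon)\mathbb E(\pi K_X)$, which has the same null sets as $F_0$. By compactness, this measure is bounded away from zero on the open subintervals of $I$ of any given positive length. The length of the interval above therefore tends to zero with $\zeta$, uniformly in $F$. This is the uniform continuity required in (8).

(ii) Add respondents with intensity $t^*$ and responses from $L=\mathcal N(\mu,1)$, as in the proof of Theorem 2, but without appending $W$. If $o=\pi/(1-\pi)$ denotes the clean odds, the contaminated odds are
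$$\frac{\pi+t^*}{1-\pi}=\max\{o,\ c\sqrt o\}.\tag{15}$$
This is an increasing function of $\pi$, so the contaminated law satisfies A1 and A2. Its response distribution is the strictly increasing
$$F_\mu=(1-\varepsilon)\mathbb E(\rho_{t^*}K_X)+D(\varepsilon)\,\mathcal N(\mu,1).$$
Consistent estimators must converge to $F_\mu$ and to $T_p(F_\mu)$, respectively. As $\mu\to\infty$, we have $\|F_\mu-F_0\|\to D(\varepsilon)$. If $D(\varepsilon)>p$, then $T_p(F_\mu)\to-\infty$ as $\mu\to-\infty$. If $D(\varepsilon)>1-p$, then $T_p(F_\mu)\to\infty$ as $\mu\to\infty$.

(iii) Under (9), the logarithm of (15) is $\log c+(\gamma_0+\gamma^tx)/2$, so the contaminated law is logistic. Since $c(\varepsilon)$ is increasing, (9) at $\varepsilon_p$ implies (9) at every larger $\varepsilon$. The argument of (ii) applies.

(iv) By the Cauchy–Schwarz inequality,
$$\mathbb E\rho_{t^*}=r+\mathbb E\frac{\pi(1-\pi)}{\pi+t^*}\ge r+\frac{B^2}{r+a}.$$
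Equality holds under (9), because then $\pi+t^*=c\sqrt{\pi(1-\pi)}$. At $\varepsilon_{1/2}$ the left side equals $(1+a)/2$. With $v=r+a$, the inequality becomes $v^2-(3r-1)v-2B^2\ge0$. Solving for $v$ and using $\varepsilon=1-1/(1-r+v)$ gives (10). $\square$

**Proof of Theorem 4:** Let $\Lambda(u,v)$ be the infimum in (11) with the two budgets replaced by $u$ and $v$. The problem is convex in the variables $z$ and $(1-z)t$. So $\Lambda$ is finite, convex and nonincreasing, and it is continuous on $(0,\infty)^2$.

(i) Apply Lemma 4 with $N=n$ and $\psi=\mathrm I_S$. Put $\varepsilon'=\varepsilon+C\delta_n$, with $C$ as in (13). Let $-(\kappa,\lambda)$ be a subgradient of $\Lambda$ at $(\varepsilon',\varepsilon')$, so that $\kappa,\lambda\ge0$. For all $z$ and all bounded $t$,
$$\mathbb E\{z\kappa\pi m+(1-z)(m\rho_t+\lambda t)\}\ge\ell_S(\varepsilon')+(\kappa+\lambda)\varepsilon'.$$
Pointwise minimization gives $\mathbb E\Phi_{\lambda,\kappa}\ge\ell_S(\varepsilon')+(\kappa+\lambda)\varepsilon'$.

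If $\kappa\ge1$, the claim follows from (13), since $n_+=n_-\le\varepsilon n$. If $\kappa<1$, then $\Phi_{\lambda,\kappa}\le\kappa\pi m$ implies $\ell_S(\varepsilon')\le\{\mathbb E(\pi m)-\varepsilon'\}_+$. The claim then follows from (13) with $(\lambda,\kappa)=(0,1)$, because $\Phi_{0,1}=\pi m$.

(ii) By continuity, choose $(z,t)$ that is feasible for a budget strictly below $\varepsilon$ and has value at most $\ell_S(\varepsilon)+\eta$. Let $U$ be an independent uniform variable. Modify the law of $(X,U,A,AY)$ in three steps.

1. On $\{U\le z(X)\}$, remove all respondents with $Y\in S$.
2. Add respondents with responses outside $S$, with intensity $t(X)\mathrm I_{\{U>z(X)\}}+\zeta$. Choose the constant $\zeta>0$ so that the added mass is $\varepsilon$.
3. Divide by the total mass, which is at least one.

The resulting law is bounded by the original law plus a measure of mass $\varepsilon$. The total variation distance between them is therefore at most $\varepsilon$.

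Its propensity score given $(X,U)$ lies in $(0,1)$. Its response distribution gives $S$ mass at most
$$\mathbb E\{(1-z)m\rho_{t+\zeta}\}\le\ell_S(\varepsilon)+\eta.$$
Let $W$ be the logit of this propensity score. In the associated MAR law, $\mathbb P(A=1\mid X,U,Y)=\operatorname{expit}(W)$. Keeping only the covariates $(X,W)$ therefore gives a logistic MAR law with the same response distribution, and does not increase the total variation distance. $\square$
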